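# No Regret by Reflection: An Elementary Analysis of Gradient-free Online Power Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**—A wireless device can learn to allocate its power while observing nothing but the loss it has just incurred. Marcastel, Belmega, Mertikopoulos and Fijalkow state that their algorithm OXL₀, tuned to the horizon $T$, has expected average regret $O(T^{-1/4})$ for bounded, convex, Lipschitz losses. Existing analyses of its one-point estimator rest on the divergence theorem for nonsmooth functions. We replace that theorem by one convexity inequality between three collinear points, obtained by pairing each random perturbation with its mirror image. This gives a short, self-contained proof of their theorem for losses fixed in advance, and the rate extends to losses that react to past transmissions. The proof also bounds the cumulative regret. Our bound differs from the published expression in three coefficients, and we show that, for the cumulative regret, each of the three has to change.

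**Index Terms**—Online power allocation, zeroth-order feedback, exponential learning, one-point estimation

## I. INTRODUCTION

When devices move and interferers come and go, there is no fixed optimal power allocation for a transmitter to approach. Online optimization asks instead that the transmitter do nearly as well as the best constant allocation in hindsight. Exponential learning achieves this from gradient feedback [1]. The algorithm OXL₀ of Marcastel et al. [2] needs only one loss value per transmission. Its guarantee, Theorem 1 of [2], is stated there without proof.

The standard route to such guarantees is due to Flaxman, Kalai and McMahan [3]; see also [4, Ch. 6] and [5, Sec. 5.2]. One averages the loss over a small ball and uses the divergence theorem to identify the mean of the estimator with the gradient of this average. One then bounds the regret for the averaged losses and transfers the bound back. Since the loss is not differentiable, the identification needs an approximation argument [4] or a Lipschitz version of the divergence theorem [6].

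The most direct analysis we know is the recent one of He and Zhang [7, App. A], for projected gradient descent. It dispenses with the averaged loss, and it reaches further than we do, with high-probability bounds and no Lipschitz assumption. It still applies the divergence theorem, to a Lipschitz vector field, and works with the almost-everywhere gradient of the loss.

Our contribution is a proof that never differentiates the loss and needs neither an averaged loss nor an integral theorem. Regret compares the current allocation with one benchmark, so the estimator matters only along the line joining the two. Reflecting the perturbation along that line reduces the question to the definition of convexity (Lemma 1). A standard exponential-weights calculation then finishes the proof.

The shrinking of the feasible set comes from [2], [3], and the exponential-weights calculation from [8], [9]. The inequality in Lemma 1 also follows from [3, Lemma 1]. What we have not seen before is its proof by reflection. The authors of [2] study the same setting in the longer article [10], which we could not consult, so our comments on constants concern [2] only.

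## II. POWER ALLOCATION PROBLEM AND REGRET

A device spreads a power budget $\bar P>0$ over $S$ bands. Its feasible set is

$$
\mathcal P=\Big\{\mathbf p\in\mathbb R_+^S:\ \sum_s p^s\le\bar P\Big\}.
$$

At time $t$ it transmits at $\mathbf p(t)\in\mathcal P$ and observes $L_t(\mathbf p(t))$. Norms are Euclidean, logarithms are natural, and $\mathbf 1=(1,\dots,1)$.

We assume that each $L_t:\mathcal P\to[0,B]$ is **convex and $K$-Lipschitz**, where $B>0$. The sequence of losses is arbitrary but fixed in advance; this last restriction is relaxed at the end of Sec. IV.

The loss considered in [2] is

$$
L_t(\mathbf p)=\sum_s p^s+\lambda\Big[R_{\min}-\sum_s\log\big(1+w^s(t)p^s\big)\Big]^+ . \tag{1}
$$

If the effective gains satisfy $0\le w^s(t)\le W$, it meets our assumptions with $B=\bar P+\lambda R_{\min}$ and $K=\sqrt S\max\{1,\lambda W\}$. Indeed, it is the maximum of two convex functions whose partial derivatives lie in $[1-\lambda W,1]$. In general $K$ must depend on the gains: for $R_{\min}>0$, the partial derivatives at the origin are $1-\lambda w^s(t)$.

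As in [2, eq. (6)], the regret is a time average:

$$
\mathrm{Reg}(T)=\frac1T\max_{\mathbf q\in\mathcal P}\sum_{t=1}^T\big[L_t(\mathbf p(t))-L_t(\mathbf q)\big]. \tag{2}
$$

We call $T\,\mathrm{Reg}(T)$ the *cumulative* regret.

## III. ONE-POINT ESTIMATION BY REFLECTION

Fix a sampling radius $0<\delta\le\bar P/(S+\sqrt S)$, and let

$$
\mathcal P_\delta=\Big\{\mathbf p:\ p^s\ge\delta\ \ \forall s,\ \ \sum_sp^s\le\bar P-\sqrt S\,\delta\Big\}.
$$

A unit vector $\mathbf u$ has $u^s\ge-1$ and $\sum_su^s\le\sqrt S$. Hence $\mathbf p+\delta\mathbf u\in\mathcal P$ whenever $\mathbf p\in\mathcal P_\delta$.

From now on $\mathbf u$ is uniform on the unit sphere, and the estimator at $\mathbf p$ is $\frac S\delta L(\mathbf p+\delta\mathbf u)\mathbf u$. By rotation invariance, $\mathbb E\langle\mathbf u,\mathbf e\rangle^2$ is the same for all unit vectors $\mathbf e$. Summing over an orthonormal basis gives

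$$
\mathbb E\langle\mathbf u,\mathbf d\rangle^2=\|\mathbf d\|^2/S\qquad\text{for all }\mathbf d\in\mathbb R^S. \tag{3}
$$

With a single band, pairing $u$ with $-u$ shows that the mean of the estimator is the slope of a chord [2, eq. (8)]. With several bands, we pair the endpoints of each chord of the sphere that is parallel to $\mathbf p-\mathbf q$. Such chords also appear in the textbook proof of the divergence theorem. Here we only need to compare two slopes along each of them.

**Lemma 1.** *If $L$ is convex and $K$-Lipschitz on $\mathcal P$, then for all $\mathbf p,\mathbf q\in\mathcal P_\delta$,*

$$
\frac S\delta\,\mathbb E\big[L(\mathbf p+\delta\mathbf u)\,\langle\mathbf u,\mathbf p-\mathbf q\rangle\big]\ \ge\ L(\mathbf p)-L(\mathbf q)-2K\delta .
$$

*Proof.* Call the right-hand side $\Delta$. We may assume that $\mathbf d=\mathbf p-\mathbf q\neq0$. Put $a=\langle\mathbf u,\mathbf d\rangle$. Let $\mathbf u^+$ and $\mathbf u^-$ be $\mathbf u$ and its mirror image in the hyperplane $\mathbf d^\perp$, labelled so that $\langle\mathbf u^\pm,\mathbf d\rangle=\pm|a|$. The points

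$$
\mathbf z_0=\mathbf q+\delta\mathbf u^-,\qquad \mathbf z_1=\mathbf p+\delta\mathbf u^-,\qquad \mathbf z_2=\mathbf p+\delta\mathbf u^+
$$

lie in $\mathcal P$. They satisfy $\mathbf z_1-\mathbf z_0=\mathbf d$ and $\mathbf z_2-\mathbf z_1=h\mathbf d$, where $h=2\delta|a|/\|\mathbf d\|^2$. Thus $\mathbf z_1=(h\mathbf z_0+\mathbf z_2)/(1+h)$. Convexity, followed by the Lipschitz bound, gives

$$
L(\mathbf z_2)-L(\mathbf z_1)\ \ge\ h\big[L(\mathbf z_1)-L(\mathbf z_0)\big]\ \ge\ h\Delta .
$$

Since $\mathbf u$ and its mirror image have the same law, we may average over the two and use (3):

$$
\mathbb E\big[a\,L(\mathbf p+\delta\mathbf u)\big]
=\tfrac12\,\mathbb E\big[\,|a|\,\big(L(\mathbf z_2)-L(\mathbf z_1)\big)\big]
\ \ge\ \frac{\delta\,\mathbb E[a^2]}{\|\mathbf d\|^2}\,\Delta=\frac\delta S\,\Delta. \qquad\blacksquare
$$

## IV. REGRET OF THE ZEROTH-ORDER ALGORITHM

Let $C_\delta=\delta(S+\sqrt S)/\bar P\in(0,1]$. Given a step size $\mu>0$, the algorithm of [2] starts from $\mathbf y(1)=0$, draws independent copies $\mathbf u(t)$ of $\mathbf u$, and iterates

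$$
\begin{aligned}
x^s(t)&=\bar P\,\frac{e^{y^s(t)}}{1+\sum_ie^{y^i(t)}},\\
\mathbf p_\delta(t)&=\delta\mathbf 1+(1-C_\delta)\,\mathbf x(t),\\
\mathbf p(t)&=\mathbf p_\delta(t)+\delta\mathbf u(t),\\
\tilde{\mathbf v}(t)&=\tfrac S\delta\,L_t(\mathbf p(t))\,\mathbf u(t),\\
\mathbf y(t+1)&=\mathbf y(t)-\mu\tilde{\mathbf v}(t).
\end{aligned}\tag{OXL$_0$}
$$

The factor $S/\delta$ is the one in [2, eq. (10)]; it is misprinted as $\delta/S$ in the algorithm listing there. The map $\mathbf x\mapsto\delta\mathbf 1+(1-C_\delta)\mathbf x$ sends $\mathcal P$ into $\mathcal P_\delta$, so every transmission is feasible.

**Theorem 1.** *Let $L_1,\dots,L_T:\mathcal P\to[0,B]$ be convex, $K$-Lipschitz and fixed in advance. Run OXL₀ with $\mu>0$ and $0<\delta\le\bar P/(S+\sqrt S)$.*

*(a) The cumulative regret satisfies*

$$
T\,\mathbb E[\mathrm{Reg}(T)]\le\frac{\bar P\log(1+S)}{\mu}+\frac{\mu T\bar PSB^2}{\delta^2}+KT\delta\big(3+S+2\sqrt S\big). \tag{4}
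$$

*(b) The average regret satisfies*

$$
\mathbb E[\mathrm{Reg}(T)]\le\frac{\bar P\log(1+S)}{2\mu}+\mu TS^2\Big(\frac B\delta+K\Big)^2+KT\delta\big(3+\bar P(S+2\sqrt S)\big). \tag{5}
$$

*(c) With the parameters*

$$
\delta^*=\frac{\bar P}{(S+\sqrt S)\,T^{1/4}},\qquad
\mu^*=\sqrt{\frac{\bar P\log(1+S)}{2T}}\ \Big[S\Big(\frac B{\delta^*}+K\Big)\Big]^{-1},
$$

*we have $\mathbb E[\mathrm{Reg}(T)]\le c\,T^{-1/4}$, so the algorithm has no regret in expectation. Here*

$$
c=(2S+\bar P)\Big(\frac{B(S+\sqrt S)}{\bar P}+K\Big)\sqrt{\frac{\bar P\log(1+S)}2}+3K\bar P .
$$

Parts (b) and (c) are Theorem 1 of [2] as stated. With the normalization (2), inequality (5) holds for a crude reason and does not imply the rate. Its right-hand side has the scale of a cumulative bound, but is not a valid one (Sec. V). Part (a) is the corrected cumulative bound, and it yields the rate.

Write $V_1,V_2,V_3$ for the three terms on the right of (4), and $U_1,U_2,U_3$ for those of (5).

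*Proof of (a).* If $\mu SB>\delta$, then $V_2\ge TB\bar P/\delta\ge TB$ and there is nothing to prove. So assume $\mu SB\le\delta$, which gives $|\mu\tilde v^s(t)|\le1$. Let $\mathbf q$ attain the maximum in (2); it does not depend on the perturbations.

Let $\mathbf q_\delta=\delta\mathbf 1+(1-C_\delta)\mathbf q\in\mathcal P_\delta$. Then $\|\mathbf q_\delta-\mathbf q\|\le\delta\sqrt S+C_\delta\bar P=\delta(S+2\sqrt S)$, and also $\|\mathbf p(t)-\mathbf p_\delta(t)\|=\delta$. Let $\bar{\mathbf v}(t)$ be the mean of $\tilde{\mathbf v}(t)$ given the past. Lemma 1, applied to $\mathbf p_\delta(t)$ and $\mathbf q_\delta$, and the Lipschitz bound give

$$
L_t(\mathbf p(t))-L_t(\mathbf q)\le(1-C_\delta)\,\langle\bar{\mathbf v}(t),\mathbf x(t)-\mathbf q\rangle+K\delta\big(3+S+2\sqrt S\big). \tag{6}
$$

To sum the inner products, set

$$
\Phi_t=\bar P\log\Big(1+\sum_se^{y^s(t)}\Big)-\langle\mathbf y(t),\mathbf q\rangle .
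$$

Then $\Phi_1=\bar P\log(1+S)$. Moreover $\Phi_t\ge0$, because $\langle\mathbf y,\mathbf q\rangle\le\bar P\max\{0,y^1,\dots,y^S\}$. We use $\log(1+r)\le r$, and $e^r\le1+r+r^2$ for $|r|\le1$. Omitting the argument $t$ on the right,

$$
\begin{aligned}
\Phi_{t+1}-\Phi_t&=\bar P\log\Big(1+\sum_s\frac{x^s}{\bar P}\big(e^{-\mu\tilde v^s}-1\big)\Big)+\mu\langle\tilde{\mathbf v},\mathbf q\rangle\\
&\le-\mu\langle\tilde{\mathbf v},\mathbf x-\mathbf q\rangle+\mu^2\sum_sx^s(\tilde v^s)^2 .
\end{aligned}
$$

By (3), the conditional mean of $(\tilde v^s)^2$ is at most $SB^2/\delta^2$, and $\sum_sx^s\le\bar P$. Summing over $t$ and taking expectations therefore gives

$$
\mathbb E\sum_{t=1}^T\langle\tilde{\mathbf v}(t),\mathbf x(t)-\mathbf q\rangle\le V_1+V_2 . \tag{7}
$$

Since $\mathbf x(t)-\mathbf q$ is determined by the past, we may replace $\tilde{\mathbf v}(t)$ by $\bar{\mathbf v}(t)$ in (7). Summing (6) and using $0\le1-C_\delta\le1$ proves (4). $\blacksquare$

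*Proof of (b).* Every feasible policy has $\mathrm{Reg}(T)\le\min\{B,2K\bar P\}$. If $\delta^2\le\bar P$, then

$$
U_1+U_2\ge2\sqrt{U_1U_2}\ge\sqrt{2\bar P\log2}\;B/\delta\ge B .
$$

Otherwise $\delta^2>\bar P\ge2\delta$, so $\delta>2$ and $U_3\ge2K\bar P$. $\blacksquare$

*Proof of (c).* Let $G=B/\delta^*+K$, so that $G\le T^{1/4}\big(B(S+\sqrt S)/\bar P+K\big)$. Substituting $\delta^*$ and $\mu^*$ gives

$$
V_1+V_2\le(2S+\bar P)\,G\sqrt{\bar PT\log(1+S)/2},\qquad V_3\le3K\bar P\,T^{3/4}.
$$

Now divide (4) by $T$. $\blacksquare$

*Interferers that react:* Suppose that $L_t$ may depend on the past, with $\mathbf u(t)$ drawn independently of the past and of $L_t$. Include $L_t$ in the conditioning that defines $\bar{\mathbf v}(t)$. The benchmark $\mathbf q$ is now random. Inequality (6) and the bounds on $\Phi_t$ hold for all $\mathbf q$ at once, so only the replacement of $\tilde{\mathbf v}$ by $\bar{\mathbf v}$ in (7) is affected. The differences $\tilde{\mathbf v}(t)-\bar{\mathbf v}(t)$ are orthogonal in $L^2$, so this replacement costs

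$$
\mathbb E\Big\langle\sum_t\big(\tilde{\mathbf v}(t)-\bar{\mathbf v}(t)\big),\mathbf q\Big\rangle\le\bar P\,\mathbb E\Big\|\sum_t\big(\tilde{\mathbf v}(t)-\bar{\mathbf v}(t)\big)\Big\|\le\frac{\bar PSB\sqrt T}{\delta}.
$$

Thus (a) holds with this extra term, (b) is unchanged, and (c) holds with $c+S(S+\sqrt S)B$ in place of $c$.

## V. EXAMPLES ON THE CONSTANTS

This section is not needed for Theorem 1. It explains why (4) differs from (5). We have $V_1=2U_1$, while $V_2\le U_2$ if $\bar P\le S$, and $V_3\le U_3$ if $\bar P\ge1$. In particular, when $\bar P=1$, the only concession in (4) is the factor 2 in the first term. In general, none of the terms $U_i$ can be kept in a cumulative bound, even if the other two are enlarged to cover (4).

**Proposition 1.** *For each $i\in\{1,2,3\}$, there are losses of the form (1) and admissible parameters, with $K$ the Lipschitz constant and $B$ the maximum of the losses, such that*

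$$
T\,\mathbb E[\mathrm{Reg}(T)]>U_i+\sum_{j\ne i}\max\{U_j,V_j\}. \tag{8}
$$

*Proof.* Take all gains equal to zero. Then $L_t(\mathbf p)=\sum_sp^s+\Lambda$ with $\Lambda=\lambda R_{\min}$, so $K=\sqrt S$ and $B=\bar P+\Lambda$. The benchmark is $\mathbf q=0$, and

$$
\mathbb E[\mathrm{Reg}(T)]=S\delta+\frac{1-C_\delta}{T}\sum_{t,s}\mathbb E[x^s(t)]. \tag{9}
$$

For $i=3$, take $S=16$, $\bar P=1/48$, $\Lambda=0$, any fixed admissible $\delta$, and $\mu=T^{-1/2}$. By (9), the left side of (8) is at least $16\delta T$. The right side is $14\delta T+O(\sqrt T)$, so (8) holds for large $T$.

For $i=1,2$, take $S=1$, $\delta=10^{-3}$, $\mu=M/T$ and $\Lambda=\kappa\delta\sqrt T$, with $M$, $\kappa$ and $\bar P$ fixed. The $u(k)$ are independent uniform signs, and

$$
y(t)=-\mu(t-1)-\frac{M\kappa}{\sqrt T}\sum_{k<t}u(k)-\frac\mu\delta\sum_{k<t}p_\delta(k)u(k).
$$

The last term has second moment $O(1/T)$. By the central limit theorem, for each $\theta\in(0,1]$ the score $y(\lceil\theta T\rceil)$ converges in law to $-M(\theta+\kappa\sqrt\theta\,N)$, where $N$ is standard normal. Put $\varphi(y)=e^y/(1+e^y)$. By (9) and bounded convergence,

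$$
\mathbb E[\mathrm{Reg}(T)]\ \longrightarrow\ \rho=\delta+(\bar P-2\delta)\int_0^1\mathbb E\,\varphi\big(-M(\theta+\kappa\sqrt\theta\,N)\big)\,d\theta .
$$

On the other side,

$$
\begin{aligned}
(U_1,U_2,U_3)/T&\longrightarrow\Big(\frac{\bar P\log2}{2M},\ M\kappa^2,\ 3\delta(1+\bar P)\Big),\\
(V_1,V_2,V_3)/T&\longrightarrow\Big(\frac{\bar P\log2}{M},\ \bar PM\kappa^2,\ 6\delta\Big).
\end{aligned}
$$

For $i=1$, choose $\bar P=1$, $M=4$ and $\kappa=0$. The integral equals $\frac14\log\frac2{1+e^{-4}}$, so $\rho>0.16$. The right side of (8), divided by $T$, has a limit below $0.1$.

For $i=2$, choose $\bar P=10^4$, $M=100$ and $\kappa=1$. The integrand is at least $\frac12\Pr(N\le-1)>0.075$, so $\rho>749$. The right side of (8), divided by $T$, has a limit below $200$.

In both cases (8) holds for large $T$. $\blacksquare$

## VI. CONCLUSIONS

For bounded, convex, Lipschitz losses, the $O(T^{-1/4})$ expected regret of horizon-tuned OXL₀ follows from a reflection, one convexity inequality and the usual exponential-weights potential. The same argument gives a valid bound on the cumulative regret. Lemma 1 uses nothing about $\mathcal P$ beyond convexity and room for the two sampling spheres, so it applies equally to other algorithms built on the spherical one-point estimator.
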